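# How Many Cheating Users Reduce Private Vector Addition to Statistical Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

Private vector addition can run every algorithm in the statistical query (SQ) model. In this paper we ask whether it can do more once some users cheat. We consider $n$ honest users with i.i.d. $b$-bit records and $T$ adaptive rounds. In each round all users apply the same encoding, each submission is tested on its own against a common validity check, and only the sum is published. We show that cheaters who know nothing about the data can make the whole transcript simulable by polynomially many statistical queries of inverse-polynomial tolerance, with no bound on running time. The number of cheaters needed does not grow with $n$. For any fixed $\delta>0$ it is $O((Tm)^{1/2+\delta})$ when $m$-dimensional integer vectors are checked against an L2-norm bound $L\ge\sqrt m$. It is $O((TH)^\delta H\sqrt{T+H})$ for an arbitrary check on an abelian group of size $2^H$, and $H$ if every round has new users. For learning parities with polynomially bounded parameters, these three settings tolerate at most $\tilde O(\sqrt{Tm/b})$, $\tilde O(H\sqrt{T/b}+H^{3/2})$ and $O(H/b)$ cheaters. We match these bounds up to logarithmic factors when the parameters are large enough relative to $b$ and, in the second case, $T\ge bH$.

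## 1 Introduction

A common way to mine data held by many users is to let them encode their records as vectors and to reveal only the sum. The analyst then chooses a new encoding and repeats. Duan and Canny [10] made this design practical in the presence of cheating users, by adding a cheap zero-knowledge test of the L2-norm of every vector. Later systems check the norm exactly [17] or support other validity predicates [3, 8]. One reason given in [10] for the generality of the design is that it covers all algorithms in Kearns's SQ model [15].

It is natural to ask for the converse. Without cheaters the converse is false. A long enough sum can carry entire records, and so can learn parities, which no SQ algorithm does at polynomial cost. Additive encodings can in fact represent general computations [12]. But a design that is meant to survive cheating should be judged with cheaters present, and it is not clear how much of this extra power they leave. Its designer may choose any modulus, any validity check and any number of users.

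Work on malicious users in private aggregation has concentrated on how far they can move an estimate (e.g. [2, 6]). The closest result on computational power that we know is by Abbe et al. [1], who study learning from averaged gradients with bounded error in each coordinate. They show a collapse to SQ when the error exceeds the sampling error. In our units this takes at least about $\sqrt n$ cheaters, and more when the sample is reused. Such an argument says nothing about a protocol that outnumbers the cheaters by recruiting more honest users, or about arbitrary checks in arbitrary groups.

Collapses to SQ are also known under restrictions on the individual user, namely local privacy [14] and short messages [4, 18]. Cheu and Ullman [7] prove lower bounds for parity in the pan-private and robust shuffle models, where each user speaks once and the protocol must itself be differentially private. In our setting messages are long, differential privacy is not required, and the same users may speak in every round.

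**1.1 Our Results** We prove the converse once the number $t$ of cheaters passes a threshold that is independent of $n$. The table lists the thresholds, up to constants that depend on $\delta$ and on the simulation error. Its last column assumes that all parameters are polynomial in $b$ and that the designer chooses $n$ and the check. Throughout, $C$ and $c$ denote large and small absolute constants.

| Setting | Cheaters that force a polynomial SQ simulation | Most cheaters under which parity can be learned |
|---|---|---|
| L2 check, $L\ge\sqrt m$ | $(Tm)^{1/2+\delta}$ | $\tilde\Theta(\sqrt{Tm/b})$, if $Tm\ge Cb^2$ |
| Any check on $H$ bits | $(TH)^{\delta}H\sqrt{T+H}$ | $\tilde\Theta(H\sqrt{T/b})$, if $T\ge Cb^2+bH$ and $H\ge C\log T$ |
| Any check, new users each round | $H$ | $\Theta(H/b)$, if $H\ge Cb^2$ |

The cheaters only add noise, and they never fail the check. There are two main ingredients. The first is a simulation of adaptive noisy sums over a *reused* sample, which works even when the noise is far below the sampling error. The second turns an arbitrary valid set in an arbitrary finite abelian group into vectors in a Euclidean lattice, on which cheaters can produce Gaussian noise.

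The second row is not known to be tight for $1<T<bH$. Our simulations bound queries and tolerance, not running time. The attack on the L2 check is efficient, while the attacks on arbitrary checks need not be.

## 2 Preliminaries

Each of $n$ honest users holds a record $a_i$ and private coins $\omega_i$. The records are drawn independently from an unknown distribution $D$ on a set $X$ with $|X|\le2^b$. The coins are i.i.d. and independent of the records. We idealize the cryptography: the servers learn the sum of the valid submissions and nothing else.

**Threat Model** *Besides the honest users, $t\ge1$ cheaters take part in every round. They may coordinate, and each may submit any valid value.*

Our attacks use only the public announcements and the cheaters' own coins. Our protocols withstand cheaters who know everything, including the honest records.

**2.1 The Computation** A protocol has $T$ rounds. Before each round, the servers' coins and the earlier sums determine

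- a finite abelian group $\Gamma$ with $|\Gamma|\le 2^H$, where $H\ge1$;
- a set $V\subseteq\Gamma$ of valid values;
- an encoder $G$ with values in $V$.

Honest user $i$ submits $G(a_i,\omega_i)$, and the sum of all $n+t$ submissions is published. The *transcript* consists of the servers' coins and the $T$ sums. The output is a function of the transcript.

Thus all users share one encoder and one check, and the check does not refer to a user's earlier submissions. Both properties hold in [10]. By default the same honest users take part in every round. We say that a protocol has *fresh users* if their records and coins are redrawn in each round. Every one-round protocol is of this kind.

In an *L2 protocol*, $\Gamma=\mathbb Z_\phi^m$ and $V$ consists of the residues of the integer vectors $d$ with $|d|_2\le L$. The values of $\phi$ and $L$ may vary between rounds. The test in [10] only approximates this check, but our cheaters obey the same bound as the honest users and so have the same guarantee of acceptance.

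**2.2 Statistical Queries** Write $Df$ for the mean of $f$ under $D$. An SQ algorithm of *cost* $Q$ adaptively chooses at most $Q$ functions $f:X\to[-1,1]$. For each it receives a number within $1/Q$ of $Df$.

A protocol is *$\varepsilon$-simulable at cost $Q$* if there are an attack by the $t$ cheaters and an SQ algorithm of cost $Q$ with the following property. For every $D$ and every legal way of answering the queries, the algorithm's output is within total variation distance (TV) $\varepsilon$ of the transcript under attack. Whatever such a protocol achieves with probability $p$ against all attacks, an SQ algorithm achieves with probability $p-\varepsilon$.

We fix $0<\varepsilon\le1/20$ and put

$$
Q(\rho,R)=\Big(\frac{nb}{\varepsilon}\Big)^{C}(2R)^{CK},\qquad K=1+\rho^2+\frac{\ln(n/\varepsilon)}{\ln(2+1/\rho)}. \tag{2.1}
$$

If $\rho\le R^{-\delta}$ with $0<\delta\le1$, then $Q(\rho,R)\le(nbR/\varepsilon)^{O(1/\delta)}$.

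## 3 Attacks on Addition-Only Protocols

**3.1 Overview** When $t\ll\sqrt n$, the cheaters cannot hide the fluctuations of the honest sum. The sums then depend on the actual sample, and so do the later encoders. We therefore do not try to make the sums independent of the sample. We replace the users one at a time, in the manner of Lindeberg, and use the same noise to cover every replacement. Through Gaussian noise, one user affects the entire interaction essentially only by low-degree monomials in her messages. The means of these monomials are statistical queries.

**3.2 Tools** The proofs of the three lemmas below are in Appendix A.

**Distinguishing tests.** To simulate a process, it is enough to be able to refute a wrong guess of $D$. This is the multiplicative weights argument used by Feldman [11].

LEMMA 3.1. *Let $\Pi_D$ be a probability distribution for each $D$ on $X$, and let $\tau,\beta\in(0,1]$. Suppose that to each $D'$ is attached a random function $f:X\to[-1,1]$ such that, for all $D$,*

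$$\mathrm{TV}(\Pi_D,\Pi_{D'})>\varepsilon\quad\Longrightarrow\quad\Pr\big[|Df-D'f|>\tau\big]\ge\beta .$$

*Then an SQ algorithm of cost $(b/(\tau\beta\varepsilon))^{O(1)}$ samples $\Pi_D$ to within TV $2\varepsilon$.*

**Noisy sums.** The discrete Gaussian of width $\sigma$ on a lattice $\Lambda$ gives each $z\in\Lambda$ probability proportional to $e^{-|z|_2^2/2\sigma^2}$. For every lattice and every real vector $x$ it satisfies [16, Lemma 2.8]

$$E\,e^{\langle x,z\rangle}\le e^{\sigma^2|x|_2^2/2}. \tag{3.1}$$

A *noisy-sum process* has $T$ rounds and no cheaters. In round $\ell$ the history, which includes any public coins, determines a lattice $\Lambda_\ell\subset\mathbb R^m$ of any rank. It also determines an encoder $g_\ell$ with values in $\Lambda_\ell$ and $|g_\ell|_2\le1$. The process publishes $s_\ell=\sum_i g_\ell(a_i,\omega_i)+z_\ell$, where $z_\ell$ is a fresh discrete Gaussian of width $\sigma$ on $\Lambda_\ell$. The same users appear in all rounds.

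LEMMA 3.2. *An SQ algorithm of cost $Q(\sqrt T/\sigma,\,Tm)$ samples the transcript of a noisy-sum process to within TV $2\varepsilon$.*

The lemma also applies when discrete Gaussian noise is added for privacy. It is then a converse to the simulation of SQ algorithms by noisy sums in [5].

**Coordinates for an arbitrary check.** The next lemma combines dissociated sets [19] with a greedy volumetric spanner [13].

LEMMA 3.3. *Let $V\subseteq\Gamma$ with $|\Gamma|\le2^H$ and $|V|\ge2$, and let $v_0\in V$. There are an integer $r\le H$, a homomorphism $\psi:\mathbb Z^r\to\Gamma$, a map $y:V\to\{0,\pm1\}^r$, and $v_1,\dots,v_q\in V$ with $q=O(H\ln 2H)$, such that*

1. *$\psi(y(v))=v-v_0$ for all $v\in V$;*
2. *$y(v_1),\dots,y(v_r)$ is the standard basis of $\mathbb Z^r$;*
3. *the matrix $\Sigma=\sum_{j=1}^q y(v_j)y(v_j)^{\mathsf T}$ satisfies $y(v)^{\mathsf T}\Sigma^{-1}y(v)\le1$ for all $v\in V$.*

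**3.3 The L2 Check** Let $\lambda=\ln(2Tm/\varepsilon)$ and $\sigma=t/\sqrt{8m\lambda}$. In every round the cheaters do the following.

1. **Noise**: Draw a discrete Gaussian $z$ of width $L\sigma$ on $\mathbb Z^m$.
2. **Splitting**: If possible, write $z$ as a sum of $t$ integer vectors with entries at most $\lfloor L/\sqrt m\rfloor$ in absolute value, and submit these. Otherwise submit zeros.

THEOREM 3.4. *Every L2 protocol with $L\ge\sqrt m$ in all rounds is $3\varepsilon$-simulable at cost $Q(\rho,Tm)$, where $\rho=\sqrt{8Tm\lambda}/t$.*

**3.4 Arbitrary Checks** Now let $\lambda=\ln(2TH/\varepsilon)$ and $\sigma=t/(C_0\lambda^2H)$, for a large absolute constant $C_0$. In every round the cheaters apply Lemma 3.3 to $V$ and put $B=\lfloor t/2q\rfloor$. (If $|V|=1$, there is nothing to do.)

1. **Noise**: Draw a discrete Gaussian $z$ of width $\sigma$ on $\Sigma^{-1/2}\mathbb Z^r$.
2. **Rounding**: Find integers $x_j\in[-B,B]$ with $\Sigma^{1/2}z=\sum_j x_j\,y(v_j)$. If there are none, take all $x_j=0$.
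3. **Submission**: Form $q$ teams of $2B$ cheaters. In team $j$, exactly $B+x_j$ members submit $v_j$. All other cheaters submit $v_0$.

THEOREM 3.5. *If $t\ge C_0\lambda^2H^{3/2}$, every protocol is $3\varepsilon$-simulable at cost $Q(\rho,TH)$, where $\rho=C_0\lambda^2H\sqrt T/t$.*

**3.5 Fresh Users** Here a different noise does better. Write $jV$ for the set of sums of $j$ elements of $V$, with $0V=\{0\}$. Since $|tV|\le2^H$, some $0\le j<t$ satisfies

$$|(j+1)V|\le2^{H/t}\,|jV|. \tag{3.2}$$

The cheaters fix $v_0\in V$ and make their total uniform on $A=jV+(t-j)v_0\subseteq tV$.

THEOREM 3.6. *Every protocol with fresh users is $2\varepsilon$-simulable at cost $(2^{H/t}nTb/\varepsilon)^{O(1)}$.*

Protocols that read $k$ bits from each user have SQ simulations with overhead $2^{O(k)}$ [4, 18]. In this respect $t$ cheaters make an $H$-bit sum no better than $H/t$ bits per user.

The three theorems are proved in Appendix B. Together with the remark after (2.1), they give the middle column of the table.

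**Equivalence.** In the other direction, an SQ algorithm of integer cost $Q$ becomes a protocol with $T=Q$ scalar rounds, in which users submit $4Qf(a_i)$ rounded to an integer and $L=4Q$. Rounding and $t\le n/4Q$ cheaters change each answer by less than $1/2Q$. Hoeffding's inequality and a union bound over transcripts control the sampling error once $n$ is a large enough polynomial in $Q$. Here $H=O(\log nQ)$. So, up to an arbitrarily small constant loss in success probability, a problem has an SQ algorithm of polynomial cost if and only if it has a protocol with polynomial parameters that tolerates a large constant times $(TH)^2$ cheaters.

## 4 Tightness: Learning Parities

Let $X=\mathbb F_2^{b-1}\times\mathbb F_2$. For $\theta\in\mathbb F_2^{b-1}$, let $D_\theta$ be the law of $(x,\langle x,\theta\rangle)$ with $x$ uniform. A protocol *learns parity* against $t$ cheaters if it outputs $\theta$ with probability at least $2/3$, for every $\theta$ and every attack.

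THEOREM 4.1. *Suppose that $n,T,m,H$ are bounded by a fixed polynomial in $b$, that $b$ is large, and that a protocol learns parity against $t$ cheaters. Then*

1. *$t=O(\sqrt{Tm/b}\,\log b)$ if it is an L2 protocol with $L\ge\sqrt m$;*
2. *$t=O\big((H\sqrt{T/b}+H^{3/2})\log^{5/2}b\big)$ in general;*
3. *$t=O(H/b)$ if it has fresh users.*

THEOREM 4.2. *Parity can be learned*

1. *against $c\sqrt{Tm/b}$ cheaters, by an L2 protocol with $L=\sqrt m$ and $n=O(Tm/b)$, whenever $Tm\ge Cb^2$;*
2. *against $cm\sqrt{T/b}$ cheaters, by an L2 protocol with $L=1$, $n=O(Tm/b)$ and $H=O(m\log Tm)$, whenever $T\ge Cb^2$;*
3. *against $cH/b$ cheaters, in one round with $n=O(H/b)$, whenever $H\ge Cb^2$.*

Both theorems are proved in Appendix C. The first two protocols adapt the reconstruction attack of Dinur and Nissim [9], and their decoders take exponential time. The second uses the check $L=1$ that [10] proposes for voting. For $T\ge Cb^2+bH$, then, no validity check tolerates more cheaters in learning parity than this voting check, beyond logarithmic factors. The condition $L\ge\sqrt m$ in Theorem 3.4 therefore cannot be dropped.

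## 5 Conclusion and Future Work

Statistical queries were offered in [10] as an example of what private vector addition can do. Once the cheaters exceed a threshold that depends on the amount of published data and not on the number of honest users, they are all that it can do. Three questions remain. The first is whether the term $H^{3/2}$ in Theorem 3.5 can be removed. The second is whether the attacks and simulations can be made efficient for all efficiently checkable predicates. The third is how the thresholds change when the servers also verify that a user's submissions in different rounds come from one record.

## A Proofs of the Lemmas

**A.1 Lemma 3.1** Start with $D'$ uniform on $X$, and let $P=8b/\tau^2$. In one phase, draw $\lceil\beta^{-1}\ln((P+1)/\varepsilon)\rceil$ independent copies of the function attached to $D'$, and query each with tolerance $\tau/4$. If every answer is within $3\tau/4$ of the corresponding $D'f$, stop and output a sample of $\Pi_{D'}$.

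Otherwise, after changing the sign of $f$ if necessary, we know a function with $Df-D'f>\tau/2$. Multiply $D'$ by $e^{\tau f/2}$ and renormalize. By Hoeffding's lemma, the relative entropy $\mathrm{KL}(D\|D')$ changes by

$$-\tfrac\tau2Df+\ln D'e^{\tau f/2}\le-\tfrac\tau2(Df-D'f)+\tfrac{\tau^2}8<-\tfrac{\tau^2}8 .$$

It starts at most $b$ and is never negative, so there are at most $P+1$ phases. A phase with $\mathrm{TV}(\Pi_D,\Pi_{D'})>\varepsilon$ stops with probability at most $\varepsilon/(P+1)$. Hence the final $D'$ has $\mathrm{TV}(\Pi_D,\Pi_{D'})\le\varepsilon$ with probability at least $1-\varepsilon$. QED

**A.2 Lemma 3.2** Let $\Pi_D$ be the law of the transcript. Put $R=Tm$, $\rho=\sqrt T/\sigma$, $u=2+1/\rho$, and

$$k_0=\Big\lceil\frac{8\rho^2+2+\ln(8n/\varepsilon)}{\ln u}\Big\rceil,\qquad \tau=\frac{\varepsilon}{4nR^{k_0}e^{\rho^2}} .$$

Note that $k_0=O(K)$ and $\rho^2\le K$. We verify the hypothesis of Lemma 3.1.

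**The Tests**

A history $h$ preceding round $\ell$ determines $g_1,\dots,g_\ell$. Let $\mathcal F(h)$ consist of the functions $a\mapsto E_\omega\,\mu(a,\omega)$, where $\mu$ is a monomial of degree at most $2k_0$ in the coordinates of these encoders. These functions take values in $[-1,1]$, and there are at most $(R+1)^{2k_0}$ of them. The family grows as the history is extended.

The random function attached to $D'$ is obtained by running the process on $D'$ up to the start of round $T$ and choosing a uniform member of $\mathcal F(h)$.

Fix $D$ and $D'$. Call $h$ *bad* if $|Df-D'f|>\tau$ for some $f\in\mathcal F(h)$. Define the *stopped* process by using the zero encoder and the zero lattice from the first bad history onward, and denote its transcript laws by $\Pi^\circ_D$ and $\Pi^\circ_{D'}$. Along every transcript of the stopped process, every monomial of degree at most $2k_0$ in $g_1,\dots,g_T$ has means under $D$ and $D'$ that differ by at most $\tau$. We claim that

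$$\mathrm{TV}(\Pi_D^\circ,\Pi_{D'}^\circ)\le\varepsilon/2. \tag{A.1}$$

**Replacing One User**

Change the law of the records from $D'$ to $D$ one user at a time. At the step for user $i$, condition on the public coins and on the records and coins of all other users. The transcript then determines, and is determined by, the sequence $w=(w_1,\dots,w_T)$ with

$$w_\ell=s_\ell-\sum_{j\ne i}g_\ell(a_j,\omega_j).$$

Let $P$ be the law of $w$ when user $i$ always sends zero. Under $P$, each $w_\ell$ is a discrete Gaussian on $\Lambda_\ell$ given the past, and $g_\ell$ is determined by the past. If user $i$ instead holds $(a,\omega)$, then $w_\ell$ is shifted by $g_\ell(a,\omega)\in\Lambda_\ell$. The law of $w$ then has density $e^Y$ with respect to $P$, where

$$Y=\sum_{\ell=1}^T\Big(\frac{\langle w_\ell,g_\ell(a,\omega)\rangle}{\sigma^2}-\frac{|g_\ell(a,\omega)|_2^2}{2\sigma^2}\Big).$$

So this step changes the conditional law by $E_P|E_De^Y-E_{D'}e^Y|$ in $\ell_1$ norm, where $E_D$ and $E_{D'}$ average over $(a,\omega)$. We split the power series of $e^Y$ at degree $k_0$.

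**High Degrees**

Fix $(a,\omega)$, and let $S=\sum_\ell\langle w_\ell,g_\ell\rangle/\sigma^2$. Applying (3.1) round by round gives $E_Pe^{\pm uS}\le e^{u^2\rho^2/2}$. Also $|Y|\le|S|+\rho^2/2$ and $u^2\rho^2\le8\rho^2+2$. Therefore

$$E_P\sum_{k\ge k_0}\frac{|Y|^k}{k!}\le u^{-k_0}E_Pe^{u|Y|}\le2u^{-k_0}e^{u^2\rho^2}\le\frac{\varepsilon}{4n}.$$

Counting $D$ and $D'$, the high degrees contribute at most $\varepsilon/2n$.

**Low Degrees**

Fix $w$, and hence the encoders. Then $Y$ is a quadratic polynomial in their coordinates. The absolute values of its coefficients sum to at most

$$W=\sum_{\ell,j}\frac{|w_{\ell j}|}{\sigma^2}+\frac{R}{2\sigma^2}.$$

Because the process is stopped, $|E_DY^k-E_{D'}Y^k|\le\tau W^k$ for $k<k_0$. Convexity and (3.1) give

$$E_Pe^{W/R}\le e^{1/2\sigma^2}\,\frac1R\sum_{\ell,j}E_Pe^{|w_{\ell j}|/\sigma^2}\le2e^{1/\sigma^2}\le2e^{\rho^2}.$$

So the low degrees contribute at most

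$$\tau\,E_P\sum_{k<k_0}\frac{W^k}{k!}\le\tau R^{k_0}E_Pe^{W/R}\le\frac\varepsilon{2n}.$$

Summing over the $n$ users bounds the $\ell_1$ distance by $\varepsilon$, which proves (A.1).

**Removing the Stop**

Let $p$ be the probability that the original process, run on $D'$, reaches a bad history. A transcript with no bad history has the same probability in the original and stopped processes, under either distribution. Since TV is the total mass of the positive part of $\Pi_{D'}-\Pi_D$, (A.1) gives $\mathrm{TV}(\Pi_D,\Pi_{D'})\le p+\varepsilon/2$.

If this distance exceeds $\varepsilon$, then $p>\varepsilon/2$. The random function attached to $D'$ then satisfies $|Df-D'f|>\tau$ with probability at least $\beta=\varepsilon/(2(R+1)^{2k_0})$. Lemma 3.1 now gives cost $Q(\rho,R)$. QED

**A.3 Lemma 3.3** Choose an inclusion-maximal set $\{u_1,\dots,u_r\}\subseteq V-v_0$ whose $2^r$ subset sums are distinct. Then $1\le r\le H$. Put $\psi(x)=\sum_jx_ju_j$.

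Adding any other $u\in V-v_0$ to the set creates two equal subset sums, and exactly one of them must contain $u$. So $u$ is a $\{0,\pm1\}$-combination of the $u_j$. Let $y(v_0+u)$ be its coefficient vector. For $j\le r$, put $v_j=v_0+u_j$ and let $y(v_j)$ be the $j$-th basis vector. This gives properties 1 and 2.

Start from $\Sigma=I$. While some $v$ has $y(v)^{\mathsf T}\Sigma^{-1}y(v)>1$, append $v$ to the list and add $y(v)y(v)^{\mathsf T}$ to $\Sigma$. Each step more than doubles $\det\Sigma$. After $k$ steps the diagonal entries are at most $1+k$, so Hadamard's inequality gives $2^k\le(1+k)^r$. The procedure thus ends after $O(r\ln2r)$ steps, with property 3. QED

## B Proofs of Theorems 3.4–3.6

**Theorem 3.4** The cheaters' vectors have norm at most $L$. Splitting succeeds whenever all $|z_j|\le t\lfloor L/\sqrt m\rfloor$, and this bound is at least $tL/(2\sqrt m)$. By (3.1), it fails in some round with probability at most

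$$2Tm\,e^{-t^2/(8m\sigma^2)}=\varepsilon .$$

Consider the noisy-sum process with lattice $\mathbb Z^m/L$ and encoder $G/L$, where $G$ is lifted to integer vectors of norm at most $L$. Unless splitting fails, the protocol's sums are distributed as $Ls_\ell \bmod\phi$. Apply Lemma 3.2. QED

**Theorem 3.5** Write $y_j=y(v_j)$. We first show that the rounding step fails with probability at most $\varepsilon/T$. The integer vector $\Sigma^{1/2}z$ can be written as

$$\Sigma^{1/2}z=\Sigma\,\Sigma^{-1/2}z=\sum_jc_jy_j,\qquad c_j=\langle\Sigma^{-1/2}y_j,z\rangle .$$

By property 3 and (3.1), all $|c_j|\le\sigma\sqrt{2\ln(2qT/\varepsilon)}$ except with probability $\varepsilon/T$.

Round each $c_j$ to an adjacent integer $c_j'$, independently and without bias. By Hoeffding's inequality and a union bound over the $r$ coordinates, some outcome has all entries of $\sum_j(c_j-c_j')y_j$ at most $\sqrt{q\ln4r}$ in absolute value. This residual is an integer vector, so by property 2 it can be absorbed into the first $r$ coefficients. We obtain integers $x_j$ with $\sum_jx_jy_j=\Sigma^{1/2}z$ and

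$$|x_j|\le\sigma\sqrt{2\ln(2qT/\varepsilon)}+1+\sqrt{q\ln4r}=O(\sigma\sqrt\lambda+\lambda\sqrt H)=O\Big(\frac{t}{C_0\lambda H}\Big).$$

Here we used $q=O(H\lambda)$ and $t\ge C_0\lambda^2H^{3/2}$. For large $C_0$ this is at most $B=\lfloor t/2q\rfloor$.

Now consider the noisy-sum process with lattice $\Sigma^{-1/2}\mathbb Z^r\subset\mathbb R^{\lfloor H\rfloor}$ and encoder $\Sigma^{-1/2}y(G)$. The encoder has norm at most 1 by property 3. When rounding succeeds, property 1 shows that the published sum is

$$(n+t)v_0+B\sum_{j}(v_j-v_0)+\psi(\Sigma^{1/2}s_\ell),$$

which is a known function of $s_\ell$. Rounding fails in some round with probability at most $\varepsilon$. Apply Lemma 3.2. QED

**Theorem 3.6** Fix a history. Let $Z$ be the uniform law on $A$, and let $\mu_D$ be the law of an honest submission. The next sum has law $Z*\mu_D^{*n}$. For $w\in A+V$ put $f_w(a)=\Pr_\omega[w-G(a,\omega)\in A]$.

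Convolution is commutative, and convolving with a probability law does not increase the $\ell_1$ norm. Replacing one user at a time, as in the hybrid argument of [7], we get

$$\|Z*\mu_D^{*n}-Z*\mu_{D'}^{*n}\|_1\le n\|Z*(\mu_D-\mu_{D'})\|_1=\frac n{|A|}\sum_{w\in A+V}|Df_w-D'f_w| .$$

By (3.2), this is at most $n2^{H/t}$ times the average of $|Df_w-D'f_w|$ over $w\in A+V$.

Attach to $D'$ the function $f_w$ obtained by running the attacked protocol on $D'$ up to a uniformly random round and choosing $w$ uniformly in $A+V$. Coupling the runs on $D$ and $D'$ round by round gives

$$\mathrm{TV}(\Pi_D,\Pi_{D'})\le\tfrac12nT2^{H/t}\,E|Df_w-D'f_w| .$$

Since $|Df_w-D'f_w|\le1$, the hypothesis of Lemma 3.1 holds with $\tau=\beta=\varepsilon/(nT2^{H/t})$. QED

## C Proofs of Theorems 4.1 and 4.2

**Theorem 4.1** We recall the standard SQ bound for parity [15]. Let $U$ be uniform on $X$. The numbers $D_\theta f-Uf$ are distinct Fourier coefficients of $f$, so at most $Q^2$ of them exceed $1/Q$ in absolute value. Against an oracle that answers $Uf$ whenever this is legal, an algorithm of cost $Q$ finds a uniformly random $\theta$ with probability at most $(Q^3+1)/2^{b-1}$.

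Take $\varepsilon=1/20$. Any of our simulations then finds $\theta$ with probability above $1/2$, so its cost is $2^{\Omega(b)}$. With polynomial parameters, $\ln Q(\rho,R)=O((\rho^2+\log b)\log b)$ and $\lambda=O(\log b)$.

In Theorems 3.4 and 3.5 this forces $\rho^2=\Omega(b/\log b)$. That gives part 1, and it gives part 2 unless $t<C_0\lambda^2H^{3/2}$, in which case part 2 holds anyway. In Theorem 3.6 it forces $H/t=\Omega(b)$, which is part 3. QED

**Theorem 4.2** We prove part 2 first.

**Choosing Signs**

Let $N=\lfloor T/(C_1b)\rfloor$ for a large constant $C_1$. There are functions $\chi_1,\dots,\chi_T:X\to\{\pm1\}$ such that

$$\sum_{\ell=1}^T|\langle\chi_\ell,\Delta\rangle|\ge\frac{T|\Delta|_2}{40}\qquad\text{for all }\Delta\in\mathbb Z^X\text{ with }|\Delta|_1\le8N. \tag{C.1}$$

To see this, choose them at random. For fixed $\Delta$, the Paley–Zygmund inequality shows that each term is at least $|\Delta|_2/\sqrt2$ with probability at least $1/12$. By the Chernoff bound this happens for at least $T/24$ terms, except with probability $e^{-T/96}$. There are at most $(2^{b+1}+1)^{8N}$ vectors $\Delta$, so a union bound applies.

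**Part 2**

Take $n=mN$ and $\phi=2(n+t)+1$, so that the sums are known over the integers. Each honest user privately picks a uniform slot $j\in\{1,\dots,m\}$. In round $\ell$ she submits $\chi_\ell(a_i)$ times the $j$-th basis vector. Since $L=1$, the cheaters' contributions have total $\ell_1$ norm at most $tT$ over all rounds.

The servers output any $\theta'$ for which some placement in the slots of $n$ records consistent with $\theta'$ reproduces the published sums to total $\ell_1$ error at most $tT$. The true $\theta$ qualifies.

Call a slot *rich* if, for every $\theta'\ne\theta$, it holds at least $N/4$ honest records inconsistent with $\theta'$. Each such count is binomial with mean $N/2$. So a slot fails to be rich with probability at most $2^be^{-N/16}$, which is at most $1/100$ because $T\ge Cb^2$. By Markov's inequality, with probability at least $0.96$ at most $m/4$ slots are not rich. Assume this.

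Suppose that $\theta'\neq\theta$ qualifies. Let $\Delta_j$ be the difference between the histograms of the true and the alternative records in slot $j$. Then

$$\sum_j|\Delta_j|_1\le2mN,\qquad\sum_j\sum_\ell|\langle\chi_\ell,\Delta_j\rangle|\le2tT .$$

Hence some rich slot has both $|\Delta_j|_1\le8N$ and $\sum_\ell|\langle\chi_\ell,\Delta_j\rangle|\le8tT/m$. Records inconsistent with $\theta'$ occur only in the true histogram, and their multiplicities are integers, so $|\Delta_j|_2^2\ge N/4$. Now (C.1) gives $t\ge m\sqrt N/640$. With fewer cheaters the output is therefore $\theta$.

**Part 1**

Use the construction of part 2 with a single slot and $Tm$ sign functions, and send $m$ signs in each round. Honest vectors have norm $\sqrt m=L$. Take $\phi>2(n+t\sqrt m)$. A valid vector has $\ell_1$ norm at most $m$, so the total error is at most $t\cdot Tm$. This is the bound used above, with $Tm$ in place of $T$. The protocol therefore tolerates any $t<\sqrt N/640$, where $n=N=\lfloor Tm/(C_1b)\rfloor$.

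**Part 3**

Let $p$ be a prime with $2^{H-2}<p\le2^H$, let $n=\lfloor H/(8b)\rfloor$, and let $t<n/4$. Under a uniformly random map $G:X\to\mathbb Z_p$, two different multisets of $n+t$ records have the same sum with probability $1/p$. There are at most $2^{2b(n+t)}<p$ such pairs. So for some $G$ the sum determines the multiset. Use this $G$, with $V=G(X)$.

The servers recover the multiset and output the parity that the fewest records contradict. At most $t$ records contradict $\theta$. Except with probability $2^be^{-n/16}$, every other parity is contradicted by at least $n/4>t$ honest records. This probability is below $1/3$ because $H\ge Cb^2$. QED
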